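# Exactly Solvable Dispersion Relations for Spatiotemporal Covariance Kernels in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid spectral method builds space-time covariance kernels from Fourier modes that obey linear differential equations in time, with coefficients set by dispersion relations. Few dispersion relations are known to give explicit kernels. We show that in two spatial dimensions this scarcity has a geometric cause. Our closed forms are generated, through sums, products and primitives, by exponentials, powers and Fuchsian special functions of algebraic arguments. They include error functions and Gauss hypergeometric functions, but not Bessel functions of general order.

If a kernel with modes of bounded order is piecewise of closed form, then its decay rates lie on finitely many algebraic surfaces. Each surface is ruled, a Steiner quartic, or a cubic or quartic with a special cyclic cover, such as a Kummer surface. No symmetry or smoothness is assumed for the dispersion relations or the mode variance. The list is exact for local complex solutions: an irreducible constant-coefficient equation in three variables has a closed-form solution obeying no further constant-coefficient equation if and only if its surface is listed. We give admissible oscillator kernels for surfaces of all three types. For isotropic kernels in any even dimension, only the rates $c_0+c_1k^2$ and $c_0+\sqrt{c_1+c_2k^2}$ are possible.

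## I. Introduction

Gaussian process models of spatiotemporal data rest on the choice of a covariance kernel [1]. Likelihoods and predictors require many kernel evaluations, so explicit formulas are valuable. Cressie and Huang [2] and Gneiting [3] obtained explicit non-separable kernels from admissibility conditions. Kernels derived from an equation of motion are easier to interpret, but they are seldom explicit. The classical examples come from second-order partial differential equations (PDEs) [4]. For the Spartan model, explicit space-time solutions were found after the fourth-order term was dropped [5].

Hristopulos [6] proposed the hybrid spectral method to overcome this solvability problem. Each spatial Fourier mode is a linear damped harmonic oscillator (LDHO) or an Ornstein–Uhlenbeck process, with coefficients that depend on the wavevector. Admissibility is then easy to secure, and the difficulty lies in the inverse Fourier transform. In [6] the transform is evaluated by making the frequency and the inverse damping time proportional to one function, either $1+bk^2$ or $1+\xi k$, and by matching the mode variance to it. Since the mode variance is a free function, one might hope that a suitable choice makes any reasonable dispersion relation solvable.

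We show that this hope fails in the plane, the usual setting of geo-referenced data, and we identify the obstruction. The decay rates of a closed-form kernel trace out algebraic surfaces, and a surface that is not covered by lines must be a special cubic or quartic. These special surfaces do occur. They yield explicit anisotropic kernels with quartic or decreasing dispersion functions, whose isotropic counterparts have no closed form. Throughout, "closed form" has the meaning of Definition 2, which excludes Bessel functions of general order.

The closest earlier work lies outside statistics. Etingof, Kazhdan and Polishchuk [7] asked when a function and its Fourier transform are both the exponential of a rational function times powers of polynomials. We borrow their use of formal stationary phase. Finite stationary phase expansions, for a weight fixed by the volume, characterize ellipsoids in odd dimension among smooth convex bodies [8]. Partial local results are given in [9], and [10] surveys this subject, including Vassiliev's monodromy method. Here the weight is arbitrary and the expansion need only converge. Our topological condition resembles Petrovsky's criterion for lacunas [11]. Zak [12] studied it for smooth surfaces and constant coefficients, whereas we need singular surfaces and twisted coefficients.

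Section II gives the definitions. Section III states the classification, and Section IV treats isotropic kernels. Section V constructs explicit kernels, and Section VI concludes. The longer proofs are in the Appendices.

## II. Methods and Procedures

### A. Notation

The spatial lag is $\mathbf r$, the time lag is $\tau$, and the wavevector is $\mathbf k$. We put $r=\|\mathbf r\|$, $k=\|\mathbf k\|$ and $\mathbf x=(r_1,r_2,\tau)$. The spatial dimension is $d=2$ unless stated otherwise. For a complex polynomial $f(\mathbf k,\lambda)$ we write $f(D)=f(-\mathrm i\nabla_{\mathbf r},-\partial_\tau)$. This operator multiplies $e^{\mathrm i\mathbf k\cdot\mathbf r-\lambda\tau}$ by $f(\mathbf k,\lambda)$. "General" means outside a proper algebraic subset.

### B. Hybrid spectral kernels

**Definition 1 (Hybrid spectral kernel).** A nonzero covariance kernel is *hybrid spectral* if

$$C(\mathbf r,\tau)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{\mathrm i\mathbf k\cdot\mathbf r}\,\widetilde C(\mathbf k,\tau)\,d\mathbf k ,$$

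where $\widetilde C$ is measurable and dominated by an integrable function of $\mathbf k$, and each mode $\widetilde C(\mathbf k,\cdot)$ solves, for $\tau>0$, a nontrivial homogeneous linear ordinary differential equation (ODE) with constant coefficients. The order of this ODE is at most a fixed integer $\nu$.

For $\tau>0$ we can then write

$$\widetilde C(\mathbf k,\tau)=\sum_j q_j(\mathbf k,\tau)\,e^{-\lambda_j(\mathbf k)\tau},\tag{1}$$

with distinct $\lambda_j(\mathbf k)\in\mathbb C$ and nonzero polynomials $q_j(\mathbf k,\cdot)$. We call the $\lambda_j$ the *rates*. For an LDHO they are the roots of $\lambda^2-\lambda/\tau_c(\mathbf k)+\omega_0^2(\mathbf k)$. The dispersion relations of [6] have the form

$$\omega_0(\mathbf k)=\tilde\omega_0B(\mathbf k),\qquad \tau_c(\mathbf k)=\tilde\tau_c/B(\mathbf k).\tag{2}$$

They give $\lambda_j=\zeta_jB$, where $\zeta_1,\zeta_2$ are the roots of $\zeta^2-\zeta/\tilde\tau_c+\tilde\omega_0^2$.

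### C. Closed forms

**Definition 2 (Closed form).** The *closed forms* are the smallest class of locally defined, complex-valued analytic functions of $\mathbf x$ with the following properties.

1. It contains every function whose logarithmic derivatives are algebraic.
2. It contains $F(g)$ whenever $g$ is algebraic and $F$ solves a Fuchsian ODE with rational coefficients.
3. It is closed under sums, products and partial derivatives.
4. It contains a function whenever it contains the three first derivatives of that function.

A function on $\mathbb R^2\times(0,\infty)$ is *piecewise of closed form* if, for some nonzero real polynomial $h$, it is analytic on each component of $\{h\ne0\}$ and agrees with a closed form near some point of that component. For an isotropic kernel with $d>2$, the term refers to its restriction to a plane of spatial lags.

**Remark 1 (Scope).** For algebraic $g$, the class contains all powers of $g$, as well as $e^g$, $\cos g$, $\log g$, $\arctan g$, $\operatorname{erfc}g$ and ${}_2F_1(a,b;c;g)$. It covers the planar kernels of [6], and the piecewise version allows compact supports. Nested exponentials, division by transcendental functions and Bessel functions of general order are not among the permitted constructions.

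### D. Algebraic surfaces

Let $P(\mathbf k,\lambda)$ be irreducible of degree $n$, and let $\Sigma=\{P=0\}\subset\mathbb C^3$. Let $S$ be the normalization of the projective closure of $\Sigma$, and let $S_{\rm reg}$ be its smooth locus. A *tangent section* is the preimage in $S$ of a tangent plane of $\Sigma$.

**Definition 3 (Three types of surface).** The surface $\Sigma$ is

- *ruled* if it is swept out by complex lines;
- a *Steiner surface* if $n=4$ and its closure is the image of $\mathbb P^2$ under four quadratic forms with no common zero;
- *exceptional* if $S_{\rm reg}$ has a connected, unramified, cyclic cover with $m$ sheets that is trivial over the normalization of a general tangent section, where $(n,m)$ is $(3,2)$, $(3,3)$ or $(4,2)$.

**Remark 2 (Examples).** All quadrics are ruled, including the paraboloids and cones that arise in [6]. Cayley's four-nodal cubic is exceptional with $m=2$. The cubic $k_1k_2\lambda=1$ is exceptional with $m=3$, and its cover is $(x:y:z)\mapsto(x^3:y^3:z^3:xyz)$. Kummer quartics are exceptional with $m=2$: the cover is an abelian surface, on which a tangent section splits into two translates of the theta divisor. See [13] for these surfaces.

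## III. Classification of Dispersion Surfaces

A closed formula forces the dispersion relations to be algebraic.

**Proposition 1 (Covariance PDE).** Let $C$ be a planar hybrid spectral kernel that is piecewise of closed form. The polynomials $f$ for which $f(D)C=0$ in distributions on $\tau>0$ are the multiples of one nonzero polynomial $Q$. For almost every $\mathbf k$, all rates are roots of $Q(\mathbf k,\cdot)$.

*Proof:* See Appendix A. ∎

We call the irreducible components of $\{Q=0\}$ the *dispersion surfaces* of $C$.

Every constant-coefficient PDE has plane-wave solutions, but each of these involves only one point of its surface. We therefore call $u$ a *full solution* for $P$ if $f(D)u=0$ holds exactly when $P$ divides $f$.

**Theorem 1 (Closed-form solutions).** For an irreducible polynomial $P$ in three variables, the following are equivalent.

(a) Some closed form is a full solution for $P$.

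(b) Some function $\alpha e^{\beta}$, with $\alpha$ and $\beta$ algebraic, is a full solution for $P$.

(c) The surface $\Sigma$ is ruled, Steiner or exceptional.

**Theorem 2 (Closed-form kernels).** If a planar hybrid spectral kernel is piecewise of closed form, then each of its dispersion surfaces is ruled, Steiner or exceptional. In particular, a dispersion surface that is not ruled has degree three or four.

*Proof of Theorems 1 and 2:* Clearly (b) implies (a). Appendix B proves Theorem 2 and that (a) implies (c). Appendix C proves that (c) implies (b). ∎

**Remark 3 (Mechanism).** Along a ray $\mathbf r=\mathbf v\tau$, the Fourier integral has a saddle-point expansion in $1/\tau$. A closed formula supplies a weight for which this expansion converges. Convergence forces the small loop that collapses when a plane becomes tangent to $\Sigma$ to be a boundary in the plane section, once the branching of the weight is taken into account. Hence tangent sections split, either on the surface itself or on a cover. The first alternative gives the ruled and Steiner surfaces, and the second gives the exceptional ones.

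## IV. Isotropic Kernels

**Theorem 3 (Isotropic kernels in even dimension).** Let $d$ be even, and let $C$ be an isotropic hybrid spectral kernel that is piecewise of closed form. There are finitely many functions of the forms

$$c_0+c_1k^2,\qquad c_0\pm\sqrt{c_1+c_2k^2},\qquad c_0,c_1,c_2\in\mathbb C,\tag{3}$$

such that, for almost every $k$, each rate is the value of one of them.

*Proof:* See Appendix D. ∎

The two dispersion functions of [6] give the first form and the case $c_1=0$ of the second. An example of the remaining case appears in Section V.

**Corollary 1 (Models without closed form).** Let $d$ be even, and let the mode variance be any integrable radial function that is not almost everywhere zero. None of the following models, with positive constants $\eta,\mu,b,v,\tilde\omega_0$, has a kernel that is piecewise of closed form.

1. The Spartan model [5], with rate proportional to $1+\eta k^2+\mu k^4$.
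2. The LDHO (2) with $B=(1+bk^2)^\gamma$ and real $\gamma\notin\{0,\tfrac12,1\}$.
3. The LDHO with $\omega_0=\tilde\omega_0(1+bk^2)$ and constant damping time.
4. The viscously damped wave equation, with $\omega_0=vk$ and $1/\tau_c=\mu k^2$.

*Proof:* Otherwise a rate agrees with one function (3) on a set of positive measure. In cases 1 and 2 the agreement extends to all large $k$ by analytic continuation. This is impossible, because a nonconstant function (3) grows like $k$ or $k^2$. In cases 3 and 4 the characteristic polynomial has degree four or three in $(k,\lambda)$. It is irreducible because its discriminant is not a square. By Bézout's theorem it has only finitely many common zeros with a polynomial of degree at most two. ∎

**Remark 4 (Tied dispersion relations).** In [6], the link (2) between frequency and damping is adopted for convenience. Case 3 shows that keeping the damping time constant instead destroys solvability for every mode variance.

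## V. Explicit Kernels Based on the Three Types of Surface

Let $B>0$ on the set where an integrable function $V\ge0$ is positive. Define

$$G(\mathbf r,t)=\int_{\mathbb R^2}e^{\mathrm i\mathbf k\cdot\mathbf r-tB(\mathbf k)}V(\mathbf k)\,d\mathbf k,\qquad \operatorname{Re}t\ge0 .$$

The temporal LDHO correlation function is $\varrho(\tau)=(\zeta_2e^{-\zeta_1|\tau|}-\zeta_1e^{-\zeta_2|\tau|})/(\zeta_2-\zeta_1)$. Hence

$$C(\mathbf r,\tau)=\int\cos(\mathbf k\cdot\mathbf r)\,\varrho\big(B(\mathbf k)\tau\big)V(\mathbf k)\,d\mathbf k=\operatorname{Re}\frac{\zeta_2G(\mathbf r,\zeta_1|\tau|)-\zeta_1G(\mathbf r,\zeta_2|\tau|)}{\zeta_2-\zeta_1}\tag{4}$$

is a hybrid spectral kernel. It is admissible because it is a mixture of products of admissible kernels. Formula (4) covers underdamping and overdamping, and its limit as $\zeta_2\to\zeta_1$ covers critical damping.

**Proposition 2 (Explicit kernels).** The kernel (4) is of closed form in each of the following cases. All constants are positive, $s=\epsilon+t$, and all roots are principal.

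(a) *Hyperboloid (ruled and isotropic).* For $B=\sqrt{1+\xi^2k^2}$ and $V=\xi^2e^{-\epsilon B}/(2\pi B)$,

$$G=e^{-R}/R,\qquad R=\sqrt{s^2+r^2/\xi^2}.$$

(b) *Cones of any degree (ruled).* Let $q$ be a polynomial that is positive on $[0,1]$. For $B=1+k_1q(k_2/k_1)$ and $V=k_1^{-1}e^{-\epsilon k_1}\mathbf 1_{\{0<k_2<k_1\}}$,

$$G=e^{-t}\int_0^1\frac{dv}{\epsilon+tq(v)-\mathrm ir_1-\mathrm ir_2v}.$$

(c) *Steiner surface.* For $B=1+b_1k_1^2+b_2(k_2-k_0+\eta k_1^2)^2$ and $V=e^{-\epsilon(B-1)}$,

$$G=\frac{\pi\,e^{\mathrm ik_0r_2-t}}{\sqrt{b_2s}\,\sqrt{b_1s+\mathrm i\eta r_2}}\exp\left[-\frac{r_1^2}{4(b_1s+\mathrm i\eta r_2)}-\frac{r_2^2}{4b_2s}\right].$$

(d) *Exceptional cubic.* Put $z_j=\epsilon-\mathrm ir_j$. For $B=1+b/(k_1k_2)$ and $V=k_1^{-2/3}k_2^{-1/3}e^{-\epsilon(k_1+k_2)}\mathbf 1_{\{k_1,k_2>0\}}$,

$$G=\frac{2\pi}{\sqrt3}\,z_1^{-1/3}z_2^{-2/3}\exp\left[-t-3(bt)^{1/3}z_1^{1/3}z_2^{1/3}\right].$$

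*Proof:* Part (a) is Sommerfeld's identity. For (b), set $k_2=vk_1$ and integrate over $k_1$. Partial fractions express the remaining integral through algebraic functions and their logarithms. For (c), the variables $k_1$ and $k_2-k_0+\eta k_1^2$ give two Gaussian integrals. They also give the quadratic parametrization of the surface. Part (d) is Liouville's integral. For positive $t,z_1,z_2$, the Mellin transform of $e^tG$ in $t$ reduces it to Gauss's formula for $\Gamma(x)\Gamma(x+\frac13)\Gamma(x+\frac23)$. Analytic continuation gives the general case. ∎

**Remark 5 (Effect of anisotropy).** The variance in (c) concentrates along a parabolic arc, as is appropriate for stripe patterns of fluctuating orientation. Its dispersion function is quartic, like that of the Spartan model. In (d) the damping time increases with the wavenumber, a regime that [6] sets aside as hard to integrate. Corollary 1 rules out the isotropic models of cases 1 and 2 with these two features.

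## VI. Conclusions

For planar hybrid spectral kernels, and closed forms in the sense of Definition 2, freedom in the mode variance cannot make an arbitrary dispersion relation solvable. The dispersion surfaces must be ruled, Steiner or exceptional, and all three types occur. Under isotropy in even dimension, the quadratic and linear dispersion relations of [6] have just one companion, the hyperboloid.

Theorem 1 is an equivalence for local complex solutions. We have not determined which individual surfaces on the list carry a closed-form kernel of finite variance, since this also involves reality and positivity conditions. Other directions for further work are anisotropic kernels in three or more spatial dimensions and formulas that allow general Bessel functions.

## Appendix A: Differential Modules and Proof of Proposition 1

Let $\mathcal A$ be the algebra of differential operators in $\mathbf x$ with polynomial coefficients, and let $\mathcal A_N$ consist of those of total degree at most $N$. A module $\mathcal Au$ is *holonomic* if $\dim\mathcal A_Nu=O(N^3)$. Holonomic modules have finite length, and their subquotients are holonomic [14].

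Put $K=\mathbb C(\mathbf x)$. A finite-dimensional differential module $M$ over $K$ is *of closed type* if, for some finite Galois extension $K'/K$, every composition factor of $K'\otimes M$ has the form $E\otimes M'$, where $E$ has rank one and $M'$ has regular singularities. Regularity is preserved by subquotients, tensor products and pull-backs [15]. Hence closed type is preserved by subquotients, extensions and tensor products.

Call an $\mathcal A$-module $W$ *closed* if it is holonomic and $K\otimes_{\mathbb C[\mathbf x]}W$ is of closed type. This property passes to subquotients.

**Lemma 1.** Let $u$ be a closed form, or a continuous function that is piecewise of closed form and is regarded as a distribution on $\tau>0$. Then $\mathcal Au$ is closed.

*Proof:* The functions in items 1 and 2 of Definition 2 generate modules of closed type. Sums, products and derivatives generate subquotients of direct sums and tensor products. A primitive adds at most one trivial composition factor. Thus the restriction of $u$ to $\{h\neq0\}$, which has finitely many components, generates a module $M$ of closed type. We may assume $h\ge0$, and we take $h=1$ for a single closed form.

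We now follow Bernstein's counting argument [16]. Choose a basis $e_1=u,e_2,\dots$ of $M$. Choose a polynomial $g$, divisible by $h$, that clears the denominators of the first derivatives of the $e_j$ in this basis. For $L\in\mathcal A_N$ and $s\ge0$,

$$L(h^su)=h^sg^{-N}\sum_jp_je_j\quad\text{on }\{h\ne0\},$$

with polynomials $p_j$ of degree $O(N)$. These restrictions span a space of dimension $O(N^3)$, uniformly in $s$. This settles the case $h=1$.

In the piecewise case, suppose that $s>N$ and that $L(h^su)$ vanishes on $\{h\ne0\}$. Take a smooth, compactly supported cutoff $\chi$ equal to one near zero. For every test function $\varphi$,

$$\langle L(h^su),\varphi\rangle=\langle h^su,\;L^{\top}[\chi(h/\varepsilon)\varphi]\rangle=O(\varepsilon^{s-N})\qquad(\varepsilon\to0).$$

So $L(h^su)=0$. Therefore $\dim\mathcal A_N(h^su)=O(N^3)$ for $s>N$. The determinants $\det\langle L_i(h^su),\varphi_j\rangle$ are analytic for $s>0$ and continuous at $s=0$. The same bound therefore holds at $s=0$.

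The cutoff estimate also shows that an element of $\mathcal Au$ supported in $\{h=0\}$ is killed by a power of $h$. Hence $K\otimes\mathcal Au=M$. ∎

*Proof of Proposition 1:* The number of monomials of degree at most $N$ in $\tau$ and the three derivatives grows like $N^4$. By Lemma 1 there is a relation $\sum_{j\le J}\tau^jP_j(D)C=0$ with $P_J\ne0$. Take its spatial Fourier transform. For almost every $\mathbf k$, each exponential term in (1) satisfies the resulting ODE separately. The highest power of $\tau$ shows that $P_J(\mathbf k,\cdot)$ vanishes at every rate. Hence $P_J(D)^\nu C=0$.

The ideal $I=\{f:f(D)C=0\}$ is thus nonzero. It consists of the $f$ for which $f(\mathbf k,-\partial_\tau)$ kills almost every mode. If $gf\in I$ with $0\ne g\in\mathbb C[\mathbf k]$, then $f\in I$. Since $\mathbb C(\mathbf k)[\lambda]$ is a principal ideal domain, Gauss's lemma gives $I=(Q)$, where every irreducible factor of $Q$ involves $\lambda$. The rates are roots of $Q$ almost everywhere because $Q\in I$. ∎

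## Appendix B: Proof of Necessity

If $P$ is an irreducible factor of $Q$, then $u=(Q/P)(D)C$ is a full solution for $P$. By Lemma 1, both Theorem 2 and the implication from (a) to (c) follow from the next statement.

**Proposition 3.** If $u$ is a full solution for $P$ and $\mathcal Au$ is closed, then $\Sigma$ is ruled, Steiner or exceptional.

We use three published theorems.

**(T1) Decomposition theorem for semisimple coefficients** [17], [18]. The direct image of a simple complex perverse sheaf under a morphism of projective varieties is a direct sum of shifted simple perverse sheaves.

**(T2) Kronecker–Castelnuovo theorem** [19]. An irreducible surface in $\mathbb P^3$ with a two-dimensional family of reducible plane sections is ruled or Steiner.

**(T3) Nori's weak Lefschetz theorem** [20], in a special case. Let $X$ be an irreducible projective curve in a Zariski open subset $Y$ of a smooth projective surface. Suppose that its only singularity is one node and that $X^2=n>2$. Then the fundamental group of its normalization has image of index at most $n/(n-2)$ in $\pi_1(Y)$.

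From now on $\Sigma$ is not ruled, so $n\ge3$.

### A. Tangent sections and saddle-point expansions

Cylinders and developable surfaces are ruled. Hence there is a dense Zariski open set $U\subset\Sigma$ on which $\partial_\lambda P\ne0$ and the local function $\lambda(\mathbf k)$ has a nonsingular Hessian. We regard $U$ as a subset of $S$, and we shrink it when needed.

The dual variety of $\Sigma$ is a surface. By biduality, the Gauss map is birational, and this dual surface is not contained in the dual of any curve or point. For general $p\in U$, the tangent section $X_p$ therefore has the following property:

> **(G)** $X_p$ lies in $S_{\rm reg}$, its only singularity is a node at $p$, and it meets $S\setminus U$ transversally at smooth points.

Write $\widetilde X_p$ for its normalization and $\widetilde X_p^\circ$ for the part over $U$. Let $p',p''$ be the two preimages of the node.

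Let $\mathcal B_p$ be the space of germs at $p$ of the form $q(\mathbf k,\tau)e^{-\tau\lambda(\mathbf k)}$, with $q$ holomorphic in $\mathbf k$ and polynomial in $\tau$. It is an $\mathcal A$-module under $r_j\mapsto\mathrm i\partial_{k_j}$ and $\partial_{r_j}\mapsto\mathrm ik_j$. Put

$$\mathbf y=\mathrm i\mathbf r/\tau,\qquad \phi=\lambda-\mathbf y\cdot\mathbf k .$$

For $\mathbf y$ near $\nabla\lambda(p)$, the function $\phi$ has a nondegenerate critical point near $p$, with critical value $c(\mathbf y)$.

Let $\mathcal F$ be the space of formal series $e^{-\tau c(\mathbf y)}\sum_{j\ge j_0}b_j(\mathbf y)\tau^{-j-1}$ whose coefficients are meromorphic on a common neighborhood of $\nabla\lambda(p)$. It is a differential module over $K$. The formal saddle-point expansion of $\int qe^{-\tau\phi}d\mathbf k$ defines a map $\Phi:\mathcal B_p\to\mathcal F$.

This map is $\mathcal A$-linear, because formal Gaussian integration commutes with parameter derivatives and kills total derivatives; compare [7, Lemma 2.3]. It is injective, because its leading coefficient is a nonzero multiple of the top coefficient of $q$ at the critical point, and that point ranges over an open set.

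For an amplitude $q=a(\mathbf k)$, write $\Phi[a]$ for the expansion. Then $j_0=0$, and [21]

$$\omega_a(z):=\int_{\delta}\frac{a\,d\mathbf k}{d\phi}=\sum_{j\ge0}b_j\frac{(z-c)^j}{j!},\tag{5}$$

where $\delta$ is the suitably oriented vanishing circle in $\{\phi=z\}$.

For fixed $\mathbf y$ we have

$$\omega_{fa}\equiv0\ \text{ for all polynomials } f\quad\Longrightarrow\quad a=0.\tag{6}$$

To see this, take affine coordinates centered at the critical point in which the quadratic part of $\phi$ is a sum of squares. Let $a_0$ be the lowest homogeneous part of $a\neq0$, and let $f$ be $a_0$ with conjugated coefficients. The leading coefficient of $\Phi[fa]$ is a nonzero multiple of $\int_{\mathbb R^2}|a_0|^2e^{-k^2}d\mathbf k$, which is positive.

### B. Amplitudes with convergent expansions

**Lemma 2.** Let $M$ be a simple module of closed type, and let $p$ be general. For almost every $\mathbf y$ near $\nabla\lambda(p)$, a given series in the image of a homomorphism $M\to\mathcal F$ converges for large $|\tau|$.

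*Proof:* Take $K'$ as in the definition of closed type. The Galois conjugates of a simple submodule of $K'\otimes M$ span a submodule defined over $K$, which must be the whole module. So $K'\otimes M$ is a sum of modules $E\otimes M'$.

Since $p$ is general, $K'$ embeds in the Puiseux series in $1/\tau$ with coefficients meromorphic near $\nabla\lambda(p)$. These series converge for almost every $\mathbf y$. Extend the homomorphism $K'$-linearly, and consider the image $e^{-\tau c}b(\tau)$ of an element of one summand $E\otimes M'$.

Fix $\mathbf y$ outside a null set. The rank-one equation of $E$ has a solution $\epsilon(\tau)=e^{q(\tau)}\tau^\gamma w(\tau)$, where $q$ is a polynomial in a root of $\tau$ without constant term and $w$ is a nonzero convergent series. Since $M'$ is regular, $e^{-\tau c}b/\epsilon$ satisfies an ODE that is Fuchsian at $\tau=\infty$. Formal solutions of such an ODE have no exponential factor and converge. Hence $b$ converges. Summing over the summands proves the lemma. ∎

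Regard $\mathcal Au$ as a module on $(\mathbf k,\lambda)$-space, with polynomials acting by $f(D)$. Its support is $\Sigma$, because $u$ is a full solution. It therefore has a simple subquotient $W$ with support $\Sigma$. Every element of $W$ is killed by a power of $P(D)$, so some $e\neq0$ in $W$ is killed by $P(D)$.

By Kashiwara's equivalence and the generic smoothness of holonomic modules [14], after shrinking $U$ the module $W$ is, along $U$, the direct image of a nonzero integrable connection. The module $\mathcal B_p$ is the stalk of the direct image of the holomorphic functions on $U$. Hence the spaces $\operatorname{Hom}_{\mathcal A}(W,\mathcal B_p)$ form a nonzero local system on $U$.

Each homomorphism is determined by the image of $e$. That image is killed by $P(D)$, so it equals $a(\mathbf k)e^{-\tau\lambda}$ with $a$ independent of $\tau$. We thus obtain a local system of holomorphic amplitudes $a$. Let $\mathcal L$ be an irreducible subsystem.

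Through $\Phi$, the module $W$ embeds in the $K$-vector space $\mathcal F$. Thus $K\otimes W$ is nonzero, simple and of closed type. Lemma 2 applies to $\Phi[fa]$ for every $a\in\mathcal L_p$ and every polynomial $f$. Countably many of these series span the rest. We can therefore fix a general $p$, with $\mathbf y=\nabla\lambda(p)$, at which all of them converge. By (5),

$$\omega_{fa}\text{ is entire for all }a\in\mathcal L_p\text{ and all polynomials }f.\tag{7}$$

### C. The vanishing circle is a boundary

For a flat section $\psi$ of a local system over $\widetilde X_p^\circ$, call $\psi(p')-\psi(p'')$ its *jump*.

**Lemma 3.** For $\mathcal L'$ equal to $\mathcal L$ or to its dual, some flat section of $\mathcal L'$ over $\widetilde X_p^\circ$ has a nonzero jump.

*Proof:* The curves $Y_z=\{\phi=z\}\subset U$ form a topologically locally trivial family outside finitely many values of $z$. Take $z\ne c$ near $c$, and put $H=H_1(Y_z,\mathcal L)$. The coefficients of a cycle $v\in H$ are holomorphic amplitudes, so $v$ has periods $\int_vf\,d\mathbf k/d\phi$. Monodromy of $v$ corresponds to analytic continuation of these periods in $z$.

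By (G), the monodromy $\mathsf T$ around $c$ is the Dehn twist along $\delta$. The Picard–Lefschetz formula reads

$$\mathsf Tv=v\pm\delta\otimes\iota(v),\tag{8}$$

where $\iota(v)\in\mathcal L_p$ is the signed sum of the coefficients of $v$ at its crossings with $\delta$.

Let $\mathcal V\subset H$ be the span of all monodromy images of $\delta\otimes\mathcal L_p$. By (7), the periods of every $v\in\mathcal V$ are entire. Then (8) gives $\omega_{f\iota(v)}\equiv0$ for all $f$, and (6) gives $\iota(v)=0$. So $\mathsf T-1$ kills $\mathcal V$ and maps $H$ into $\mathcal V$.

Let $\overline H$ be the image of $H$ in the locally finite (Borel–Moore) homology $H_1^{\rm BM}(Y_z,\mathcal L)$. It is the first intersection cohomology group of the compactified curve. Apply (T1) to the intersection complex of $\mathcal L$ on the closure of the graph of $\phi$ in $S\times\mathbb P^1$, and to the projection onto $\mathbb P^1$. It follows that the monodromy representation $\overline H$ is semisimple.

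The image of $\mathcal V$ in $\overline H$ therefore has an invariant complement. The operator $\mathsf T-1$ maps that complement both into itself and into the image of $\mathcal V$. Hence $\mathsf T=1$ on $\overline H$.

If $\iota(v)\neq0$ for some $v\in H$, then (8) shows that $\delta\otimes\iota(v)$ vanishes in $H_1^{\rm BM}(Y_z,\mathcal L)$. If $\iota=0$ on $H$, then Poincaré duality shows that $\delta\otimes\ell$ vanishes in $H_1^{\rm BM}(Y_z,\mathcal L^\vee)$ for every $\ell\in\mathcal L_p^\vee$.

In either case, a cycle $\delta\otimes\ell$ with $\ell\ne0$ bounds a locally finite two-chain. Such a chain is a flat section over $Y_z\setminus\delta$ whose values on the two sides of $\delta$ differ by $\ell$. As $z\to c$, the set $Y_z\setminus\delta$ is identified with $\widetilde X_p^\circ\setminus\{p',p''\}$. This gives the required section. ∎

### D. Proof of Proposition 3

If the general tangent section is reducible, then $\Sigma$ is Steiner by (T2). Suppose that it is irreducible.

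Over a dense Zariski open subset of $U$, the curves $\widetilde X_p^\circ$ with the marked pairs $\{p',p''\}$ form a topologically locally trivial family. We may assume that the point fixed in (7) lies in this subset. The jumps of flat sections form a local subsystem of $\mathcal L'$ there. This subsystem is nonzero by Lemma 3, and $\mathcal L'$ remains irreducible on a dense Zariski open set. Hence every vector of $\mathcal L'_p$ is a jump.

The space of flat sections over the connected curve $\widetilde X_p^\circ$ thus has dimension at least the rank of $\mathcal L'$. So $\mathcal L'$ is trivial over that curve. It is not trivial over $U$, because otherwise all jumps would vanish.

The ample curve $X_p$ meets every curve in $S\setminus U$, and it does so transversally by (G). The monodromy of $\mathcal L'$ around each of these curves is therefore trivial. Hence $\mathcal L'$ extends to $S_{\rm reg}$, and the extension is trivial over $\widetilde X_p$.

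Apply (T3) to $X_p\subset S_{\rm reg}$, inside a resolution of $S$, where $X_p^2=n$. The monodromy group of $\mathcal L'$ is then finite, of order $m$ with

$$2\le m\le\frac n{n-2}.$$

The only possibilities are $(n,m)=(3,2),(3,3),(4,2)$. The group is cyclic because $m$ is prime. The cover defined by the kernel of the monodromy shows that $\Sigma$ is exceptional. ∎

## Appendix C: Proof of Sufficiency

### A. Ruled surfaces

Choose linear coordinates in which $f(D)=f(\nabla_{\mathbf x})$. Parametrize an open piece of $\Sigma$ by $\boldsymbol\xi_0(s)+t\boldsymbol\xi_1(s)$, where $\boldsymbol\xi_0,\boldsymbol\xi_1$ are algebraic and $s$ lies in a disk. For a polynomial $f$, write $f(\boldsymbol\xi_0+t\boldsymbol\xi_1)=\sum_{j\le J}f_j(s)t^j$. If $P$ divides $f$, then all $f_j$ vanish. Otherwise we take $f_J\not\equiv0$.

If the direction of $\boldsymbol\xi_1$ is constant, we may assume that $\boldsymbol\xi_1=(0,0,1)$ and that the third component of $\boldsymbol\xi_0$ is zero. Put $u=e^{\mathbf x\cdot\boldsymbol\xi_0(x_3)}$. Then $f(D)u=\sum_j\partial_{x_3}^j[f_j(x_3)u]$. This is $u$ times a polynomial in $(x_1,x_2)$ with top-degree part $f_J(x_3)\,(\mathbf x\cdot\boldsymbol\xi_0'(x_3))^J$. So $u$ is a full solution.

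Otherwise we may assume that the first two components of $\boldsymbol\xi_1$ are $1$ and $s$. Put $\ell=\mathbf x\cdot\boldsymbol\xi_1(s)-s^2$, and let $u$ be the residue of $e^{\mathbf x\cdot\boldsymbol\xi_0}/\ell$ at a simple zero $s(\mathbf x)$ of $\ell$. This Whittaker-type solution has the form $\alpha e^\beta$, and

$$f(D)u=\operatorname*{Res}_{s=s(\mathbf x)}\ \sum_j(-1)^jj!\,f_j(s)\,e^{\mathbf x\cdot\boldsymbol\xi_0(s)}\,\ell^{-j-1}.$$

It vanishes when $P$ divides $f$. If not, choose $s_0$ with $f_J(s_0)\ne0$. At $\mathbf x=(\varepsilon^2-s_0^2,\,2s_0,\,0)$ we have $\ell=\varepsilon^2-(s-s_0)^2$. As $\varepsilon\to0$, the residue at $s_0+\varepsilon$ is asymptotic to a nonzero multiple of $\varepsilon^{-2J-1}$. The set $\{(\mathbf x,s):\ell=0,\ \partial_s\ell\ne0\}$ is connected, so $f(D)u\not\equiv0$.

### B. Steiner and exceptional surfaces

We may assume that $\Sigma$ is not ruled, so Appendix B-A applies. We first find a rank-one local system on $S_{\rm reg}$, with finite monodromy, that has a flat section over $\widetilde X_p$ with a nonzero jump.

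If $X_p$ is reducible, its two components meet only at the node. Take the trivial system and the indicator of one component. This covers Steiner surfaces, whose tangent sections are line pairs in $S=\mathbb P^2$.

If $X_p$ is irreducible and $\Sigma$ is exceptional, take a faithful character of the cyclic cover. It has a nonzero flat section over $\widetilde X_p$. If the jump were zero, the cover would be trivial over $X_p$. This is impossible: the cover extends to a finite map from an irreducible projective surface, on which the preimage of the ample curve $X_p$ is connected.

Choose a nonzero algebraic amplitude $a$ whose branches span this local system. After multiplying $a$ by a polynomial, the form $a\,d\mathbf k$ has no poles on the affine part of $S_{\rm reg}$. Cut the compact curve $\{\phi=z\}$ along $\delta$, and apply the residue theorem to the flat section times $d\mathbf k/d\phi$. Because the jump is nonzero, $\omega_a(z)$ is a linear combination of residues at the points at infinity, with coefficients independent of $z$.

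By (G), each such point has local coordinates $(s,t)$ in which $\phi-c=s/t^{\mu}$ with $\mu\ge1$. There $a\,d\mathbf k=t^{-N}F(s,t)\,ds\wedge dt$, with $F$ holomorphic and $N$ bounded independently of $p$. Up to sign, the residue is

$$\operatorname*{Res}_{t=0}\ t^{\mu-N}F\big((z-c)t^\mu,t\big),$$

which is a polynomial in $z$ of bounded degree.

By (5), the series $u=\Phi[a]$ terminates. Its coefficients and $c(\mathbf y)$ are algebraic, so $u=\alpha e^\beta$. Finally, $f(D)u=\Phi[fa]$ vanishes exactly when $f$ vanishes on $\Sigma$, because $\Phi$ is injective. ∎

## Appendix D: Proof of Theorem 3

Let $\Omega_d(kr)$ be the average of $e^{\mathrm i\mathbf k\cdot\mathbf r}$ over directions in $\mathbb R^d$. For $d>2$, the turning bands identity [22] is

$$\Omega_{d-2}(x)=\Omega_d(x)+\frac{x\,\Omega_d'(x)}{d-2}.$$

Hence $C+r\partial_rC/(d-2)$ is an isotropic hybrid spectral kernel in dimension $d-2$, with modes proportional to $k^2\widetilde C$. It has the same rates and is piecewise of closed form. We may thus assume $d=2$.

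The connected group of rotations preserves each dispersion surface. Its equation $P$ is irreducible and involves $\lambda$, so it is a polynomial in $k^2$ and $\lambda$. Let $\Gamma$ be the curve that $P$ defines in the $(k^2,\lambda)$-plane. If the degree $n$ of $P$ in $(\mathbf k,\lambda)$ is at most two, we obtain (3). Suppose that $n\ge3$.

Then $\Sigma$ is not ruled. On a line where $\lambda$ varies, $k^2$ is a polynomial of degree at most two in $\lambda$, which would force $n\le2$. A general section with constant $\lambda$ is a union of nondegenerate circles and contains no line.

Apply Appendix B to the radial distribution $u=(Q/P)(D)C$. The infinitesimal rotation commutes with $P(D)$ and acts diagonalizably on $\mathcal Au$, with eigenvalues in $\mathrm i\mathbb Z$. The same holds on $W$, so we can choose $e$ to be an eigenvector. Multiplying by a power of $k_1\pm\mathrm ik_2$ makes $e$ invariant. It remains nonzero because $W$ embeds in $\mathcal B_p$.

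The amplitudes are then constant along rotation orbits. We may therefore take $U$, $\mathcal L$ and $\mathcal L'$ to be pulled back from a Zariski open part of $\Gamma$ on which $k^2\ne0$.

Let $\psi$ be the section of Lemma 3, and let $\sigma$ be the reflection of the $\mathbf k$-plane that fixes $\mathbf y$. It preserves $X_p$ and exchanges the two branches at the node. The flat section $\psi-\sigma^*\psi$ is odd under $\sigma$, and it is nonzero at $p'$ and $p''$.

The fibers of $X_p\cap U\to\Gamma$ are the orbits of $\sigma$, and $\Gamma$ is irreducible. So every component of $\widetilde X_p^\circ$ contains $p'$ or $p''$. The odd section therefore vanishes nowhere.

On the other hand, the points of the tangent plane fixed by $\sigma$ form a general tangent line of the meridian curve of $\Sigma$, which has degree $n$. This line has contact of order two at $p$. It avoids the finitely many points of the projective meridian that lie outside $U$. Since $n\ge3$, it meets $U$ at a further point. That point is fixed by $\sigma$ and is smooth on $X_p$ by (G), so the odd section vanishes there. This contradiction gives $n\le2$. ∎
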